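# The $T^{-1/3}$ Rate of Greedy-GQ Is Optimal: Exact Exponents without Bounded Iterates under Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ is a two timescale algorithm for off-policy control with linear function approximation. Wang and Zou bounded its expected squared gradient norm by $O(T^{-1/3}\log T)$, treating the size of the iterates as a constant. An improved rate $O(T^{-1/2}\log T)$ was stated later. This paper shows that with a softmax target policy, constant stepsizes and no projection, the exponent $1/3$ cannot be improved. One fixed MDP with two features enforces this for all stepsizes and all iterates. We also determine the worst-case behavior for all stepsizes $T^{-a},T^{-b}$ with $0<b<a\le1$. If $a+b\ge1$, the error is $T^{-\min\{1-a,\,2a-1\}}$ up to logarithmic factors, and the upper bound needs no assumption on the iterates. If $a+b<1$, the error can be as large as $\exp(cT^{1-a-b})$ on an MDP with seven states.

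## 1 Introduction

Q-learning with linear function approximation can diverge under off-policy training [1]. Greedy-GQ [10] was designed to avoid this. It descends the mean squared projected Bellman error (MSPBE) $J$, with the help of an auxiliary vector updated on a faster timescale.

Wang and Zou [13] gave its first finite-sample analysis. For stepsizes $\alpha=T^{-a}$ and $\beta=T^{-b}$, with $\frac12<a\le1$ and $0<b\le a$, their bound for a random iterate $\theta_M$ is
$$
\mathbb E\|\nabla J(\theta_M)\|^2=O\Big(\frac1{T^{1-a}}+\frac{\log T}{T^{\min\{b,a-b\}}}\Big).\tag{1}
$$
The best case is $T^{-1/3}\log T$, at $(a,b)=(\frac23,\frac13)$. They attributed the gap from the rate $T^{-1/2}$ of stochastic gradient descent to the tracking error and the Markovian noise. Wang, Zhou and Zou [12] then refined the analysis of the tracking error and stated the rate $T^{-1/2}\log T$, at $a=b=\frac12$.

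The proof of (1) uses a radius that bounds the iterates and is treated as independent of $T$ [13, Appendix A]. The algorithm has no projection that enforces such a radius. In this paper, we find the rate when the growth of the iterates is taken into account. The exponent $1/3$ and the choice $(\frac23,\frac13)$ turn out to be optimal, and the cause is this growth.

### 1.1 Summary of Major Challenges and Contributions

Our main result is a lower bound. We construct one MDP on which the error at time $t$ is at least $\min\{1,\frac1{\alpha t}+\alpha^2t\}\ge t^{-1/3}$, up to logarithmic factors. The challenge is that the MDP may depend on neither the horizon nor the stepsizes. We use action gaps spread over all scales to make $J$ decrease logarithmically along a ray. The iterates then travel a distance of about $\sqrt{\alpha t}$, and the noise grows in proportion.

We next show that (1) fails when $a+b<1$. Markovian noise correlates the auxiliary vector with the next sample. In our second example, this correlation makes the iterates grow exponentially on every trajectory.

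We finally prove a matching upper bound when $a+b\ge1$. Here the noise is unbounded, $J$ need not be globally smooth, and the available bound on the tracking error does not vanish when $a+b=1$. We control the iterates by an energy inequality, and we show that the noisy part of the tracking error cancels over time.

### 1.2 Related Work

**Greedy-GQ.** Besides [12, 13], a sample complexity of $O(\epsilon^{-2})$ for error $\epsilon$ was obtained for a mini-batch variant [14] and for a projected variance-reduced variant [9]. These works give upper bounds. We know of no earlier lower bound on the rate of Greedy-GQ.

**Unbounded variance.** The closest lower bound is due to Fazla, Kaya, Upadhyay and Hashemi [3]. When the variance grows quadratically with distance, they show that reaching gradient norm $\epsilon$ needs $\Omega(\epsilon^{-6})$ oracle calls. This corresponds to the same exponent $1/3$. Their argument also forces the algorithm into a distant, noisy region. Their bound holds for a general class of algorithms, but its hard function and dimension depend on $\epsilon$, and its oracle is freely designed. Our example is a fixed two-dimensional MSPBE with the noise of actual Greedy-GQ updates.

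**Stochastic approximation.** Analyses without projection exist for linear TD [7], for linear two timescale schemes [4], and asymptotically for two timescale schemes including TDC [11]. We borrow several standard tools:

- the Poisson equation [2];
- localization by stopping times, as in [7];
- changes of variables that separate the timescales [5];
- an energy function suggested by the primal-dual view of gradient TD [8].

The bias of the order of the stepsize behind our second example is known for linear two timescale schemes [6].

## 2 Preliminaries

### 2.1 Markov Decision Process

We use the setting of [13]. An MDP has a state space $\mathcal S\subset\mathbb R^d$, a finite action set $\mathcal A$, rewards $r\in[0,r_{\max}]$ and a discount factor $\gamma\in(0,1)$. A fixed behavior policy generates one trajectory, with observations $O_t=(s_t,a_t,s_{t+1})$. The stationary distribution is $\mu$, and $\mathbb E_\mu$ is the expectation over a stationary observation.

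### 2.2 Linear Function Approximation

Action values are approximated by $\theta^\top\phi_{s,a}$, where $\theta\in\mathbb R^N$. The target policy is the softmax policy $\pi_\theta(a|s)\propto e^{\sigma\theta^\top\phi_{s,a}}$, with $\sigma>0$. For $O=(s,a,s')$, write $\phi=\phi_{s,a}$ and
$$
\bar V_{s'}(\theta)=\sum_{a'}\pi_\theta(a'|s')\,\theta^\top\phi_{s',a'},\qquad \delta=r(s,a,s')+\gamma\bar V_{s'}(\theta)-\theta^\top\phi .
$$
Let $C=\mathbb E_\mu[\phi\phi^\top]$ and $F(\theta)=\mathbb E_\mu[\delta\phi]$. The MSPBE is $J(\theta)=F(\theta)^\top C^{-1}F(\theta)$.

### 2.3 Greedy-GQ Algorithm

From a fixed initialization $(\theta_0,\omega_0,s_0)$, the algorithm performs the updates
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha G(\theta_t,\omega_t,O_t),& G&=\delta\phi-\gamma(\phi^\top\omega)\nabla\bar V_{s'}(\theta),\\
\omega_{t+1}&=\omega_t+\beta H(\theta_t,\omega_t,O_t),& H&=(\delta-\phi^\top\omega)\phi .
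\end{aligned}
$$
It outputs $\theta_M$, where $M$ is uniform on $\{1,\dots,T\}$ and independent of the trajectory. Throughout, $\eta=\alpha/\beta$.

## 3 Finite-Sample Analysis for Greedy-GQ

We keep the assumptions of [13]. Their fourth assumption, smoothness of the policy, holds for softmax by [13, Lemma 1].

**Assumption 1 (Problem solvability).** The smallest eigenvalue $\lambda$ of $C$ is positive.

**Assumption 2 (Bounded feature).** $\|\phi_{s,a}\|\le1$ for all $(s,a)$.

**Assumption 3 (Geometric uniform ergodicity).** For some $m>0$ and $\rho\in(0,1)$, we have $\sup_s d_{TV}(\mathbb P(s_t\in\cdot\,|s_0=s),\mu)\le m\rho^t$ for all $t>0$.

An *instance* consists of an MDP, features and a behavior policy satisfying these assumptions, together with an initialization.

**Theorem 1 (Lower bound).** For every $\gamma\in(0,1)$ and $\sigma>0$, there are an instance with two features and three actions, and a constant $c>0$, such that for all $0<\alpha\le\beta\le1$ and $t\ge1$,
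$$
\mathbb E\|\nabla J(\theta_t)\|^2\ge\frac{c}{\log^{10}(t+2)}\min\Big\{1,\ \frac1{\alpha t}+\alpha^2t\Big\}.
$$
The same holds if the observations are i.i.d. with the stationary law.

The minimum is at least $t^{-1/3}$. Hence no choice of these stepsizes, and no output index independent of the data, gives an error below $cT^{-1/3}/\log^{10}(T+2)$.

At $\alpha=\beta=T^{-1/2}$, the error of $\theta_M$ is $\Omega(\log^{-10}T)$. The arXiv version of [12, Corollary 1] states the rate $O(T^{-1/2}\log T)$ for this algorithm under these assumptions. That statement therefore needs a further hypothesis, such as a bound on the iterates that is uniform in $T$. Theorem 1 does not contradict it under such a hypothesis.

**Theorem 2 (Divergence).** For every $\gamma\in(0,1)$ and $\sigma>0$, there are an instance with seven states, two features and two actions, and a constant $c>0$, with the following property. For all $0<\alpha\le\beta\le\frac1{80}$ and $T\ge7$, every trajectory satisfies
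$$
\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|^2\ge c\,\alpha^2e^{c\alpha\beta T}.
$$

As in Baird's example [1], the rewards in both instances are zero. Thus $\theta=0$ represents the optimal action values exactly.

**Theorem 3 (Upper bound).** Let $\alpha=T^{-a}$ and $\beta=T^{-b}$, where $0<b<a\le1$ and $a+b\ge1$. On every instance,
$$
\mathbb E\|\nabla J(\theta_M)\|^2=O\Big(\frac1{T^{1-a}}+\frac{\log T}{T^{2a-1}}\Big).
$$
The constant depends only on $a,b,N,|\mathcal A|,\sigma,r_{\max},\lambda,m,\rho,\|\theta_0\|$ and $\|\omega_0\|$.

Since $2a-1\ge a-b$ when $a+b\ge1$, the three theorems give the following.

**Corollary 1.** Let $0<b<a\le1$. The bound (1) holds on every instance if and only if $a+b\ge1$. In that case, the exact worst-case exponent is $\min\{1-a,2a-1\}$. Its maximum is $\frac13$, attained precisely when $a=\frac23$ and $\frac13\le b<\frac23$.

The choice $(\frac23,\frac13)$ of [13] is thus optimal, and it lies on the boundary of the stable region. Decreasing either exponent allows the error to grow faster than any power of $T$.

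## 4 Proof Sketch

We outline the argument in five steps. The complete proofs are in the supplementary materials.

**Step 1.** The softmax value falls short of the maximum when an action gap is of order $1/\sigma$. We choose the distribution of the gaps so that the average shortfall decays like $\log^{-2}x$, where $x$ is the first coordinate of $\sigma\theta$. This produces a drift of order $1/x$, and hence $x_t^2\approx\alpha t$, up to logarithms.

**Step 2.** The objective is quadratic in the second coordinate $y$, whose update has noise of size $x_t$. Hence $\mathbb Ey_t^2$ is at least of order $\alpha x_t^2\approx\alpha^2t$. The first coordinate contributes $x_t^{-2}\approx1/(\alpha t)$. This gives Theorem 1.

**Step 3.** We make the signs of this noise alternate. Two consecutive updates then cancel to first order, but increase $x$ by an amount of order $\alpha\beta x$. This gives Theorem 2.

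**Step 4.** The softmax value satisfies Euler's identity up to a bounded error. As a result, the energy $\|\theta-\eta\omega\|^2+\eta\|\omega\|^2$ is $O(\alpha T)$ with high probability when $\alpha\beta T\le1$.

**Step 5.** We subtract a filtered version of the noise from both iterates. Summation by parts reduces the effect of this filtered noise from its variance, of order $\beta\cdot\alpha T$, to $\alpha\cdot\alpha T$, up to a logarithm. This gives Theorem 3.

## 5 Conclusion

We determined the worst-case convergence exponents of unprojected softmax Greedy-GQ with two timescale constant stepsizes. The best exponent is the value $1/3$ found by Wang and Zou, and the stability threshold is $a+b=1$.

The lower bounds concern this algorithm. They do not cover projection, averaging of iterates, data-dependent output rules or varying stepsizes. A logarithmic gap remains between Theorems 1 and 3, and Theorem 3 excludes $b=a$. Theorem 1 uses a continuous state space, as [13] permits. We have not determined the exact exponent for a fixed finite MDP in the stable region.

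# Supplementary Materials

## A Useful Lemmas

We write $X\lesssim Y$ for $X\le KY$. The positive constants $K$ and $c$ may change from line to line. They depend only on $\gamma$ and $\sigma$ in Appendices B and C, and elsewhere only on the parameters listed in Theorem 3.

**Lemma 1.** For all $s$ and $\theta$,
$$
\|\nabla\bar V_s(\theta)\|\lesssim1,\qquad\|\nabla^2\bar V_s(\theta)\|\lesssim1,\qquad|\bar V_s(\theta)-\theta^\top\nabla\bar V_s(\theta)|\lesssim1 .
$$

*Proof.* Drop $s$ from the notation. Put $q_a=\theta^\top\phi_a$, $q^*=\max_aq_a$, $\Delta_a=q_a-\bar V$ and $\bar\phi=\sum_a\pi_a\phi_a$. Since $\pi_a\le e^{-\sigma(q^*-q_a)}$,
$$
\sum_a\pi_a\Delta_a^2\le\sum_a\pi_a(q^*-q_a)^2\le|\mathcal A|/\sigma^2 .
$$
Differentiation gives
$$
\nabla\bar V=\sum_a\pi_a(1+\sigma\Delta_a)\phi_a,\qquad
\nabla^2\bar V=\sigma\sum_a\pi_a\phi_a\big[(1+\sigma\Delta_a)(\phi_a-\bar\phi)+\phi_a-\nabla\bar V\big]^\top .
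$$
Both are bounded by the Cauchy–Schwarz inequality. Finally, $\theta^\top\nabla\bar V-\bar V=\sigma\sum_a\pi_a\Delta_a^2$. ∎

The next lemma is the standard Poisson equation decomposition. Let $\mathcal F_t$ be generated by $(s_0,a_0,\dots,s_t)$.

**Lemma 2.** Let $h_t(\cdot)$ be bounded, $\mathcal F_t$-measurable random functions of an observation, each with mean zero under $\mu$. There are martingale differences $D_{t+1}$ with $\|D_{t+1}\|\lesssim\|h_t\|_\infty$ such that, for every $n\ge1$,
$$
\Big\|\sum_{t<n}\big(h_t(O_t)-D_{t+1}\big)\Big\|\lesssim\|h_0\|_\infty+\sum_{t=1}^{n-1}\|h_t-h_{t-1}\|_\infty .
$$

*Proof.* For a fixed mean-zero function $h$, let $\hat h(s)=\sum_{k\ge0}\mathbb E[h(O_k)|s_0=s]$. By Assumption 3, $\|\hat h\|_\infty\lesssim\|h\|_\infty$. Also, $\hat h(s)=\mathbb E[h(O_0)+\hat h(s_1)|s_0=s]$. Hence $D_{t+1}=h_t(O_t)+\hat h_t(s_{t+1})-\hat h_t(s_t)$ is a martingale difference. The sum in the statement equals
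$$
\hat h_0(s_0)-\hat h_{n-1}(s_n)+\sum_{t=1}^{n-1}(\hat h_t-\hat h_{t-1})(s_t).
$$
The claim follows because $\|h_{n-1}\|_\infty\le\|h_0\|_\infty+\sum_{t=1}^{n-1}\|h_t-h_{t-1}\|_\infty$. ∎

We call the right-hand side in Lemma 2 the *remainder*.

## B Proof of Theorem 1

### B.1 The instance

The actions are $0,1,2$, and the behavior policy always takes action $0$. Rewards are zero, and transitions do not depend on the action. There are an idle state $o$, three *source* states $X,Y_+,Y_-$, and *probe* states $u\in(0,1]$. The features are as follows.

| State | Action 0 | Action 1 | Action 2 |
|---|---|---|---|
| $o$ | $(0,0)$ | $(0,0)$ | $(0,0)$ |
| $X$ | $(\gamma,0)$ | $(\gamma,0)$ | $(\gamma,0)$ |
| $Y_\pm$ | $(0,\pm\gamma)$ | $(0,\pm\gamma)$ | $(0,\pm\gamma)$ |
| $u$ | $(0,0)$ | $(1,0)$ | $(1-u,0)$ |

A *random source* is $X,Y_+,Y_-$ with probabilities $\frac12,\frac14,\frac14$. The transitions are:

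- From a source, go to a probe $U$ with density $1/(u\log^2(e/u))$ on $(0,1]$.
- From a probe, go to $o$ or to a random source, with probability $\frac12$ each.
- From $o$, go to a random source.

The three classes of states form an irreducible chain with cycles of lengths 2 and 3. The state within a class is drawn afresh at each visit. Hence Assumption 3 holds. The sources have stationary mass $\frac25$, so $C=\frac{\gamma^2}5I$.

Write $\sigma\theta=(x,y)$ and $\sigma\omega=(-w,v)$. At a probe, $\sigma\bar V_u(\theta)=V_u(x)=x-f_u(x)$, where
$$
f_u(x)=\frac{xe^{-x}+uxe^{-ux}}{1+e^{-x}+e^{-ux}} .
$$
Let $f=\mathbb Ef_U$. Then $\sigma F=-\frac{\gamma^2}5(f(x),y)$. Therefore
$$
J=\frac{\gamma^2}{5\sigma^2}\big(f(x)^2+y^2\big),\qquad\|\nabla J\|^2\gtrsim\big(f(x)f'(x)\big)^2+y^2.\tag{2}
$$

Only transitions out of a source change the iterates, since otherwise $\phi=0$. These updates all contain a factor $\gamma^2$. We absorb it into $\alpha$ and $\beta$, which changes only the constants in the theorem. The updates at $X$ and at $Y_\varepsilon$, $\varepsilon=\pm1$, become
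$$
\begin{aligned}
X:\quad&x^+=x+\alpha\big(wV_U'(x)-f_U(x)\big),\qquad w^+=w+\beta\big(f_U(x)-w\big);\\
Y_\varepsilon:\quad&x^+=x-\alpha\varepsilon vV_U'(x),\qquad y^+=y+\alpha\big(\varepsilon V_U(x)-y\big),\\
&v^+=v+\beta\big(\varepsilon V_U(x)-y-v\big).
\end{aligned}\tag{3}
$$
Coordinates not listed are unchanged. The variable $\tilde x=x+\eta w$ satisfies
$$
\tilde x^+-\tilde x=-\alpha wf_U'(x)\ \text{ at }X,\qquad\tilde x^+-\tilde x=-\alpha\varepsilon vV_U'(x)\ \text{ at }Y_\varepsilon.\tag{4}
$$

**Lemma 3.** There is $x_*\ge2$ such that, for all $x\ge x_*$ and $u\in(0,1]$,
$$
0\le f_u(x)\le1,\qquad|f_u'(x)|\lesssim\frac1x,\qquad f(x)\gtrsim\frac1{\log^2x},\qquad-f'(x)\gtrsim\frac1{x\log^3x}.
$$

*Proof.* The first claim follows from $qe^{-q}\le1/e$. The second follows from $xf_u'=f_u+(V_u-xV_u')$ and Lemma 1.

Put $\chi(q)=q/(1+e^q)$. Then
$$
f_u(x)-\chi(ux)=\frac{e^{-x}(x-\chi(ux))}{1+e^{-x}+e^{-ux}} .
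$$
This difference is nonnegative, and its derivative is $O(xe^{-x})$ uniformly in $u$. The substitution $q=ux$ gives
$$
\mathbb E\chi(Ux)=\int_0^x\frac{dq}{(1+e^q)\log^2(ex/q)},
$$
$$
\frac d{dx}\mathbb E\chi(Ux)=\frac1{1+e^x}-\frac2x\int_0^x\frac{dq}{(1+e^q)\log^3(ex/q)} .
$$
Restricting both integrals to $[1,2]$ proves the last two claims for large $x$. ∎

We initialize with $s_0=o$, $x_0=4(x_*+1)$ and $y_0=w_0=v_0=0$.

### B.2 Growth of the iterates

The index $k$ now counts the updates (3). Their sources and probes are i.i.d., and the probe is independent of the source. Let $\mathbb E_k$ denote the expectation given the first $k$ updates.

Let $\nu_0=\min\{k:\tilde x_k\le x_0/4\}$. By induction and Lemma 3, $w_k\in[0,1]$ for $k\le\nu_0$, and $x_*\le\tilde x_k-1\le x_k\le\tilde x_k$ for $k<\nu_0$. By (4), for $k<\nu_0$,
$$
\mathbb E_k[\tilde x_{k+1}-\tilde x_k]=\tfrac\alpha2w_k|f'(x_k)|\in[0,K\alpha/\tilde x_k].\tag{5}
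$$
Define $\Psi_k=\mathbb E(\tilde x_{k\wedge\nu_0}-x_0/4)_+^2$. By convexity and (5),
$$
\Psi_{k+1}-\Psi_k\ge\alpha\,\mathbb E\big[(\tilde x_k-x_0/4)\,w_k|f'(x_k)|\,\mathbf 1\{k<\nu_0\}\big]\ge0.\tag{6}
$$
In particular, $\Psi_k\ge\Psi_0\ge1$.

For $k<\nu_0$, we have $V_U(x_k)\ge\tilde x_k-2\ge\tilde x_k-x_0/4$. Hence $\mathbb EV_U(x_k)^2\ge\Psi_k$. Since the sign $\varepsilon$ is symmetric, (3) gives
$$
\mathbb Ey_{k+1}^2\ge(1-\alpha)\mathbb Ey_k^2+\tfrac{\alpha^2}2\Psi_k.\tag{7}
$$

For the next two lemmas, suppose that $\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small constant. Put
$$
L=\log(1/\alpha),\qquad n=\lfloor\alpha^{-2}L^{-3}\rfloor\ge2/\alpha,\qquad\nu=\min\Big\{k:\tilde x_k<\tfrac12\max_{j\le k}\tilde x_j\Big\}.
$$
Note that $\nu\le\nu_0$.

**Lemma 4.** We have $\mathbb P(\nu\le n)\lesssim L^{-3}$, and $\mathbb E\tilde x_{k\wedge\nu}^2\lesssim1+\alpha k$ for $k\le n$.

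*Proof.* Let $k<\nu$. For $j\le k$ and all $u$, we have $0\le V_u(x_j)\le2\tilde x_k$. The updates of $y$ and $v$ are convex combinations, so $|y_k|\le2\tilde x_k$ and $|v_k|\le4\tilde x_k$. By (4), the relative increment $\varrho_k=(\tilde x_{k+1}-\tilde x_k)/\tilde x_k$ satisfies $|\varrho_k|\le K\alpha\le\frac12$. By (5), $\mathbb E_k\varrho_k\ge0$. Hence
$$
\log\tilde x_{k+1}-\log\tilde x_k\ge\varrho_k-\mathbb E_k\varrho_k-K\alpha^2 .
$$
Let $S_k=\sum_{j<k\wedge\nu}(\varrho_j-\mathbb E_j\varrho_j)$. If $\nu\le n$, then $S_\nu-S_j\le-\log2+K\alpha^2n\le-\frac12$ for some $j<\nu$. This forces $\max_{k\le n}|S_k|\ge\frac14$. By Doob's inequality, this event has probability $\lesssim\alpha^2n\le L^{-3}$.

The bound on $\varrho_k$ and (5) also give
$$
\mathbb E\tilde x_{(k+1)\wedge\nu}^2\le(1+K\alpha^2)\,\mathbb E\tilde x_{k\wedge\nu}^2+K\alpha .
$$
The second claim follows because $\alpha^2n\le1$. ∎

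**Lemma 5.** For all $k$, we have $\Psi_k\gtrsim\alpha\min\{k,n\}L^{-5}$.

*Proof.* For $k\le n$, let $\mathcal E_k=\{k<\nu,\ \tilde x_k\le1/\alpha\}$. Lemma 4 and Markov's inequality give $\mathbb P(\mathcal E_k^c)\lesssim L^{-3}$. On $\mathcal E_k$, we have $\tilde x_k\ge x_0/2$, and Lemma 3 gives
$$
f(x_k)\gtrsim L^{-2},\qquad(\tilde x_k-x_0/4)|f'(x_k)|\gtrsim L^{-3}.
$$
By (3), $\mathbb Ew_{(k+1)\wedge\nu}\ge(1-\frac\beta2)\mathbb Ew_{k\wedge\nu}+c\beta L^{-2}$. Since $\beta\ge\alpha$, it follows that $\mathbb Ew_{k\wedge\nu}\gtrsim L^{-2}$ for $1/\alpha\le k\le n$. As $w_{k\wedge\nu}\le1$ and $L$ is large, for these $k$,
$$
\mathbb E[w_k\mathbf 1_{\mathcal E_k}]\ge cL^{-2}-KL^{-3}\gtrsim L^{-2}.
$$
Thus (6) gives $\Psi_{k+1}-\Psi_k\gtrsim\alpha L^{-5}$ for $1/\alpha\le k\le n$. The claim follows because $\Psi_k$ is nondecreasing and at least 1. ∎

### B.3 The gradient

Let $\theta^{(k)}$ be the parameter after $k$ updates. We claim that
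$$
\mathbb E\|\nabla J(\theta^{(k)})\|^2\gtrsim\frac1{\log^{10}(k+2)}\min\Big\{1,\frac1{\alpha k}+\alpha^2k\Big\},\tag{8}
$$
where the minimum is 1 at $k=0$. The case $k=0$ follows from (2) and Lemma 3. If $\alpha>\alpha_0$, then (7) gives $\mathbb Ey_k^2\ge\alpha_0^2/2$ for $k\ge1$, which proves (8).

Now let $\alpha\le\alpha_0$. For $k\le n$, Lemma 4 shows that $x_*\le x_k\le K\sqrt{1+\alpha k}$ with probability at least $\frac12$. By Lemma 3,
$$
\mathbb E\big(f(x_k)f'(x_k)\big)^2\gtrsim\frac1{(1+\alpha k)\log^{10}(k+2)}.\tag{9}
$$
For $k\ge2/\alpha$, we iterate (7) over the last $\lfloor k/2\rfloor$ updates and apply Lemma 5. This gives
$$
\mathbb Ey_k^2\gtrsim\alpha\Psi_{\lceil k/2\rceil}\gtrsim\alpha^2\min\{k,n\}L^{-5}.\tag{10}
$$
In this range, $L\le\log k$. By (2), the claim follows from (9) if $k<2/\alpha$, from (9) and (10) if $2/\alpha\le k\le n$, and from (10) if $k>n$. In the last case, the right-hand side of (10) is of order $L^{-8}$.

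Finally, $\theta_t=\theta^{(k(t))}$, where the number of updates $k(t)$ is independent of their sources and probes. On a trajectory, $k(1)=0$ and $t/6\le k(t)\le t$ for $t\ge2$. For i.i.d. observations, $k(t)$ is binomial with mean $2t/5$, so $k(t)\ge t/6$ with probability at least $\frac14$. In both cases, conditioning on $k(t)$ and applying (8) proves the theorem. ∎

## C Proof of Theorem 2

We modify the instance of Appendix B. Delete action 2. Replace the probes by three states $P_1,P_2,P_3$, each with features $(0,0)$ and $(1,0)$. The chain starts at $X$ and follows the path
$$
X\to P_1\to Y_+\to P_2\to Y_-\to P_3 .
$$
From $P_3$, it returns to $X$ directly or through $o$, with probability $\frac12$ each. The cycle lengths are 6 and 7, so Assumption 3 holds. Also, $C=\frac{2\gamma^2}{13}\operatorname{diag}(1,2)$.

The updates (3) and (4) hold with $f_U$ replaced by $\chi(x)=x/(1+e^x)$, and $V_U$ replaced by $V(x)=x-\chi(x)$. The objective is a positive multiple of $\chi(x)^2+2y^2$, so $\|\nabla J\|^2\gtrsim y^2$.

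For $x\ge2$, we have $0\le\chi\le1$, $1\le V'\le2$ and $|V''|\lesssim xe^{-x}$. Choose $x_0\ge16$ such that $p\sup_{q\ge p/2}|V''(q)|\le1$ for all $p\ge x_0$. Set $y_0=w_0=v_0=0$.

We show by induction that, at the start of every cycle,
$$
w\in[0,1],\qquad\tilde x\ge x_0,\qquad|y|\le\tilde x/40,\qquad|v|\le\tilde x/10.\tag{11}
$$
The update at $X$ preserves (11). Indeed, it keeps $w$ in $[0,1]$ and leaves $y,v$ unchanged, and it does not decrease $\tilde x$ because $\chi'\le0$.

Let $(x,y,v)$ and $\tilde x$ be the values before the update at $Y_+$. Use subscripts 1 and 2 for the values after $Y_+$ and after $Y_-$. Then $|x_1-x|\le\alpha\tilde x/5$ and $x,x_1\ge\tilde x/2$. From (3),
$$
\begin{aligned}
y_2&=(1-\alpha)^2y+\alpha\big(V(x)-V(x_1)\big)-\alpha^2V(x),\\
v_2&=(1-\beta)^2v-2\beta y+\beta\big(V(x)-V(x_1)\big)-\beta(\alpha+\beta)\big(V(x)-y\big).
\end{aligned}
$$
Since $\alpha\le\beta\le\frac1{80}$, these identities give
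$$
|y_2|\le(1-\alpha)|y|+2\alpha^2\tilde x\le\frac{\tilde x}{40},\qquad|v_2|\le(1-\beta)|v|+2\beta|y|+3\beta^2\tilde x\le\frac{\tilde x}{10}.
$$
Moreover, $v_1-v=\beta(V(x)-y-v)\ge\beta(\tilde x-2-\tilde x/8)\ge\frac34\beta\tilde x$. By (4) and the choice of $x_0$,
$$
\tilde x_2-\tilde x=\alpha(v_1-v)V'(x_1)+\alpha v\big(V'(x_1)-V'(x)\big)\ge\tfrac34\alpha\beta\tilde x-\tfrac1{50}\alpha^2\tilde x\ge\tfrac12\alpha\beta\tilde x .
$$
This proves (11), and shows that each cycle multiplies $\tilde x$ by at least $1+\alpha\beta/2$.

Finally, $y_1-y=\alpha(V(x)-y)\ge\alpha\tilde x/2$. So each cycle contains an iterate with $|y|\ge\alpha\tilde x/4$. At least $\lfloor T/7\rfloor$ cycles are complete by time $T$. Summing over the later half of these cycles proves the theorem. ∎

## D Proof of Theorem 3

Put $\tau=\alpha T$. By hypothesis, $\tau\ge1$ and $\beta\tau\le1$, and $\beta$ and $\eta$ are negative powers of $T$. By Lemma 1, $\|G\|+\|H\|\lesssim1+\|\theta\|+\|\omega\|$. The iterates are therefore bounded for bounded $T$, and we may assume that $T$ is large.

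Define
$$
\psi=\nabla_\theta\delta,\qquad A(\theta)=\mathbb E_\mu[\phi\psi^\top],\qquad B=C+A^\top,\qquad\omega^*=C^{-1}F,\qquad g=\tfrac12\nabla J=A^\top\omega^* .
$$
By Lemma 1, the functions $\psi,A,B$ are bounded and Lipschitz, $F$ and $\omega^*$ are Lipschitz, and $|\delta-\theta^\top\psi|\lesssim1$. Hence $\|g(\theta)\|\lesssim\|\omega^*(\theta)\|\lesssim1+\|\theta\|$, and
$$
\|g(\theta')-g(\theta)\|\lesssim(1+\|\omega^*(\theta)\|)\,\|\theta'-\theta\|.\tag{12}
$$
Since $G=H-(\phi^\top\omega)\psi$, the stationary means of the updates are
$$
\bar H=F(\theta)-C\omega,\qquad\bar G=-g(\theta)-B(\theta)(\omega-\omega^*(\theta)).\tag{13}
$$

Define the noise function $\xi_t^G=G(\theta_t,\omega_t,\cdot)-\bar G(\theta_t,\omega_t)$ and the filtered noise
$$
\zeta^G_{t+1}=(I-\beta C)\zeta^G_t+\beta\xi^G_t(O_t),\qquad\zeta_0^G=0.\tag{14}
$$
Define $\xi^H_t$ and $\zeta^H_t$ in the same way. A statement without a superscript applies to both. By (13) and (14),
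$$
\omega_{t+1}-\zeta^H_{t+1}=(I-\beta C)(\omega_t-\zeta_t^H)+\beta F(\theta_t).\tag{15}
$$

### D.1 The energy inequality

Let $W_t=\|\theta_t-\eta\omega_t\|^2+\eta\|\omega_t\|^2$, so that $\|\theta_t\|^2\le2W_t$. Let $\phi_t,\delta_t,\psi_t,H_t$ denote the values at step $t$, and put $q_t=\phi_t^\top\omega_t$. The increment of $\theta_t-\eta\omega_t$ is $-\alpha q_t\psi_t$. Therefore
$$
W_{t+1}-W_t=2\alpha q_t\big(\delta_t-\theta_t^\top\psi_t+\eta\,\omega_t^\top\psi_t-q_t\big)+\alpha^2q_t^2\|\psi_t\|^2+\alpha\beta\|H_t\|^2 .
$$
We have $\|H_t\|^2\lesssim1+W_t+q_t^2$. For large $T$, Young's inequality gives
$$
W_{t+1}\le W_t-\alpha q_t^2+K\alpha\big(1+\eta^2\|\omega_t\|^2+\beta W_t\big).\tag{16}
$$
Since $\eta\|\omega_t\|^2\le W_t$ and $\tau\le1/\beta$, every trajectory satisfies
$$
\max_{t\le T}W_t\lesssim\tau e^{K\eta/\beta}.\tag{17}
$$

### D.2 Localization

For a constant $\Lambda\ge1$, put $R=\Lambda\sqrt\tau$. Let $\nu$ be the first $t$ with $\|\theta_t\|+\|\omega_t\|>R$, capped at $T+1$.

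**Lemma 6.** There is a choice of $\Lambda$ such that the following hold for large $T$.

1. For all $n\le T+1$ and $x\ge1$,
$$
\mathbb P\big(\|\zeta_n\|>Kx\sqrt\beta R,\ n\le\nu\big)\le2Ne^{-x^2}.\tag{18}
$$
2. On an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-c/\beta}$, we have $\nu=T+1$ and $\sum_{t\le T}\|\omega_t\|^2\lesssim T$.

*Proof.* In this proof, the implied constants do not depend on $\Lambda$, although the threshold for large $T$ may. For $t<\nu$, the increments of $\theta_t$ and $\omega_t$ are $O(\alpha R)$ and $O(\beta R)$. Hence
$$
\|\xi_t\|_\infty\lesssim R,\qquad\|\xi_{t+1}-\xi_t\|_\infty\lesssim\alpha R(1+\|\omega_t\|)+\beta R.\tag{19}
$$
The last expression is $\lesssim\sqrt\beta R$, because $\alpha R\le\Lambda\eta\sqrt\beta$.

Fix $n$, and apply Lemma 2 to $h_t=\beta(I-\beta C)^{n-1-t}\xi_t\mathbf 1\{t<\nu\}$ for $t<n$. On $\{n\le\nu\}$, we have $\zeta_n=\sum_{t<n}h_t(O_t)$ and
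$$
\|h_t-h_{t-1}\|_\infty\lesssim\beta^{3/2}R(1-\beta\lambda)^{n-1-t}.
$$
The remainder is thus $\lesssim\sqrt\beta R$. The martingale differences are bounded by $K\beta R(1-\beta\lambda)^{n-1-t}$, and the squares of these bounds sum to $O(\beta R^2)$. Azuma's inequality in each coordinate proves (18).

Next apply Lemma 2 to $h_t=\omega_t^\top(C-\phi\phi^\top)\omega_t\mathbf 1\{t<\nu\}$. Here $|D_{t+1}|\le K_0\|\omega_t\|^2\mathbf 1\{t<\nu\}$ for a constant $K_0$. Put $\kappa=\lambda/(2K_0^2R^2)$. By Hoeffding's lemma,
$$
\exp\Big(\kappa\sum_{t<n\wedge\nu}\big(D_{t+1}-\tfrac\lambda4\|\omega_t\|^2\big)\Big)
$$
is a supermartingale in $n$. By Ville's inequality, outside an event of probability $e^{-\kappa T}\le e^{-1/\beta}$,
$$
\sum_{t<n}D_{t+1}\le T+\frac\lambda4\sum_{t<n}\|\omega_t\|^2\qquad\text{for all }n\le\nu .
$$
The remainder is $\lesssim1+\beta R\sum_{t<n}\|\omega_t\|$. Since $\beta R\to0$, its contribution is bounded by the same right-hand side. Consequently,
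$$
\sum_{t<n}q_t^2\ge\frac\lambda2\sum_{t<n}\|\omega_t\|^2-2T .
$$
We sum (16) and use $\eta\to0$. For all $n\le\nu$, this gives
$$
W_n+\frac{\alpha\lambda}4\sum_{t<n}\|\omega_t\|^2\le K\tau+K\alpha\beta\sum_{t<n}W_t .
$$
Since $\alpha\beta T\le1$, Gronwall's inequality yields $W_n\lesssim\tau$ and $\sum_{t<n}\|\omega_t\|^2\lesssim T$. By (15), it follows that $\|\omega_n-\zeta_n^H\|\lesssim\sqrt\tau$.

Now use (18) with $x=1/(2K\sqrt\beta)$, and take a union bound over $n$. Outside a further event of probability $e^{-c/\beta}$, we have $\|\zeta^H_n\|\le R/2$ for all $n\le\nu$. Outside both events,
$$
\|\theta_n\|+\|\omega_n\|\le K_1\sqrt\tau+R/2\qquad\text{for all }n\le\nu,
$$
where $K_1\ge1$ does not depend on $\Lambda$. Choose $\Lambda=2K_1$. Taking $n=\nu$ then forces $\nu=T+1$. ∎

Fix this $\Lambda$. Let $\ell$ be the threshold in (18) at $x=2\sqrt{\log T}$, so that $\ell^2\asymp\beta\tau\log T$. We will use the relations
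$$
\eta\ell\to0,\qquad\beta R\lesssim\min\{\sqrt\beta,\ell\},\qquad\alpha R\lesssim\eta\min\{1,\ell\}.\tag{20}
$$
Let $\nu'$ be the first $t$ with $\max\{\|\zeta_t^G\|,\|\zeta_t^H\|\}>\ell$, capped at $\nu$. By (14), (19) and (20), $\|\zeta_t\|\lesssim\ell$ holds also at $t=\nu'$. For a process $X_t$, write
$$
\langle X_t\rangle=\frac1T\,\mathbb E\sum_{t<\nu'}X_t .
$$
Lemma 6 gives $\langle\|\omega_t\|^2\rangle\lesssim1$, and integrating (18) gives $\langle\|\zeta_t\|^2\rangle\lesssim\beta\tau\le1$.

By (17), the event $\mathcal E^c$ contributes at most $K\tau e^{(K\eta-c)/\beta}\le1/T$ to $\mathbb E\|g(\theta_M)\|^2$. On $\mathcal E$, we have $\|g(\theta_t)\|^2\lesssim T$ for $t\le T$. Also, $\mathbb P(\nu'<\nu)\lesssim T^{-3}$ by (18). Hence
$$
\mathbb E\|g(\theta_M)\|^2\lesssim\langle\|g(\theta_t)\|^2\rangle+1/T.\tag{21}
$$

### D.3 The tracking error

We remove the filtered noise by setting
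$$
\vartheta_t=\theta_t-\eta\zeta_t^G,\qquad z_t=\omega_t-\zeta_t^H-\omega^*(\vartheta_t).
$$
Write $g_t=g(\vartheta_t)$ and $B_t=B(\vartheta_t)$, and define
$$
\Gamma_t=1+\|\omega_t\|+\|\omega^*(\vartheta_t)\|,\qquad d_t=\|g_t\|+\|z_t\|+\ell+\eta\ell\,\Gamma_t .
$$
Let $t<\nu'$. Then $\Gamma_t\lesssim R$ and $d_t\lesssim\Gamma_t+\ell$.

By (14), $\vartheta_{t+1}-\vartheta_t=\alpha(\bar G(\theta_t,\omega_t)+C\zeta_t^G)$. Replacing $\theta_t$ by $\vartheta_t$ in $\bar G$ costs $O(\eta\ell\,\Gamma_t)$. By (13),
$$
\vartheta_{t+1}-\vartheta_t=\alpha\big(-g_t-B_tz_t+C\zeta_t^G-B_t\zeta_t^H+O(\eta\ell\,\Gamma_t)\big).\tag{22}
$$
In particular, $\|\vartheta_{t+1}-\vartheta_t\|\lesssim\alpha d_t$. By (15),
$$
z_{t+1}=(I-\beta C)z_t+\beta\big(F(\theta_t)-F(\vartheta_t)\big)+\omega^*(\vartheta_t)-\omega^*(\vartheta_{t+1}).
$$
Thus $\|z_{t+1}\|\le(1-\beta\lambda)\|z_t\|+K\alpha d_t$. By convexity of the square,
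$$
\|z_{t+1}\|^2\le(1-\beta\lambda)\|z_t\|^2+K\beta\eta^2d_t^2 .
$$
Summing over $t<\nu'$ and using $\beta T\ge\tau$, we obtain
$$
\langle\|z_t\|^2\rangle\lesssim1/\tau+\eta^2\langle d_t^2\rangle.\tag{23}
$$
Since $\|\omega^*(\vartheta_t)\|\le\|\omega_t\|+\|\zeta_t^H\|+\|z_t\|$, it follows that $\langle\Gamma_t^2\rangle\lesssim1+\eta^2\langle\Gamma_t^2\rangle+\eta^2\ell^2$. All these averages are finite, so terms with a vanishing coefficient can be absorbed into the left-hand side. Together with (23) and the definition of $d_t$, this gives
$$
\langle\Gamma_t^2\rangle\lesssim1,\qquad\langle d_t^2\rangle\lesssim\langle\|g_t\|^2\rangle+1/\tau+\ell^2.\tag{24}
$$

### D.4 Descent

By (12), for $t<\nu'$,
$$
\tfrac12J(\vartheta_{t+1})\le\tfrac12J(\vartheta_t)+g_t^\top(\vartheta_{t+1}-\vartheta_t)+K\alpha^2\Gamma_td_t^2 .
$$
Here $\alpha\Gamma_t\lesssim\eta$ by (20). We insert (22), sum over $t<\nu'$, use $J\ge0$, and divide by $\alpha T$. Young's inequality then gives
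$$
\langle\|g_t\|^2\rangle\lesssim\frac1\tau+\langle\|z_t\|^2\rangle+\eta^2\ell^2+\eta\langle d_t^2\rangle+\big|\langle g_t^\top C\zeta_t^G\rangle\big|+\big|\langle g_t^\top B_t\zeta_t^H\rangle\big|.\tag{25}
$$

Each of the last two terms has the form $|\langle p_t^\top C\zeta_t\rangle|$, with $p_t=g_t$ or $p_t=C^{-1}B_t^\top g_t$. In both cases, (12) gives
$$
\|p_0\|\lesssim1,\qquad\|p_t\|\lesssim\|g_t\|,\qquad\|p_{t+1}-p_t\|\lesssim\alpha\Gamma_td_t .
$$
By (14), $C\zeta_t=\xi_t(O_t)-(\zeta_{t+1}-\zeta_t)/\beta$. We bound the two resulting parts separately.

For the first part, apply Lemma 2 to $h_t=p_t^\top\xi_t$ with $n=\nu'$. The stopped martingale has mean zero. By (19), for $t+1<\nu'$,
$$
\|h_{t+1}-h_t\|_\infty\lesssim\alpha R\,\Gamma_td_t+\beta R\|g_t\| .
$$
Hence, by (20),
$$
\big|\langle p_t^\top\xi_t(O_t)\rangle\big|\lesssim\frac1T+\eta\ell\langle\Gamma_td_t\rangle+\sqrt\beta\,\langle\|g_t\|\rangle .
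$$

For the second part, summation by parts gives
$$
\Big|\sum_{t<\nu'}p_t^\top(\zeta_{t+1}-\zeta_t)\Big|\lesssim\ell\Big(\|p_0\|+\sum_{t=1}^{\nu'-1}\|p_t-p_{t-1}\|\Big).
$$
After taking expectations and dividing by $\beta T$, this is $\lesssim\eta\ell/\tau+\eta\ell\langle\Gamma_td_t\rangle$.

By Young's inequality and (24), $\eta\ell\langle\Gamma_td_t\rangle\lesssim\eta\ell^2+\eta\langle d_t^2\rangle$. The term $\sqrt\beta\langle\|g_t\|\rangle$ is absorbed into the left-hand side of (25) at a cost of $O(\beta)$, and $\beta\le1/\tau$. Substituting these bounds, (23) and (24) into (25) gives
$$
\langle\|g_t\|^2\rangle\lesssim\frac1\tau+\eta\ell^2+\eta\langle\|g_t\|^2\rangle .
$$
The last term is absorbed because $\eta\to0$.

Finally, (12) gives $\|g(\theta_t)-g_t\|\lesssim\eta\ell\,\Gamma_t$ for $t<\nu'$. By (21) and (24),
$$
\mathbb E\|\nabla J(\theta_M)\|^2\lesssim\frac1\tau+\eta\ell^2\lesssim\frac1{\alpha T}+\alpha^2T\log T=\frac1{T^{1-a}}+\frac{\log T}{T^{2a-1}} .
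$$
This completes the proof. ∎
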